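# Two Stages Suffice: The Optimal Mean Response Time Curves of Multistage Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal mean response time of a preemptive M/G/1 queue is a function of load. This function depends on the job sizes and on what the scheduler learns about them during service. For multistage jobs it can be computed in closed form. We ask the inverse question: which functions of load can occur?

We answer this question for jobs of finite mean size, allowing jobs whose first stage has a generally distributed size that is announced on arrival. After division by the mean size, every optimal curve is a mixture of M/M/1 curves, and we determine exactly which mixing measures occur. The proof yields a normal form. Every multistage job has the same optimal mean response time, *at all loads simultaneously*, as a unique job made of one stage of announced size followed by one exponential stage, where either stage may be empty. We deduce sharp bounds for extrapolating from one load to another and, up to constant factors, the complete list of heavy-traffic growth rates.

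## 1 Introduction

Scheduling results are usually reported by plotting mean response time against load. In the M/G/1 queue, the lowest achievable plot depends on the scheduler's information. It is achieved by shortest remaining processing time (SRPT) when sizes are known and by the Gittins policy when they are not.

Scully, Harchol-Balter, and Scheller-Wolf [1] introduced *multistage jobs* to cover the cases in between. Such a job follows a random path through a graph of stages, and the scheduler watches its progress. They derived the optimal mean response time of any multistage job from its *single-job profit* (SJP) functions.

The stage graph may be large and the stage size distributions are arbitrary, so one might expect ever more complicated jobs to produce ever more complicated plots.

> Which functions of load are the optimal mean response time of some job, and how many stages does it take to produce them all?

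Consider the repair job of [1, Section 6.2]. A diagnosis of length 1 reveals whether the repair will take time 4, which has probability $2/3$, or time 12. Its optimal mean response time at load $\rho$, in units of its mean size, is

$$\frac{357}{1012}+\frac{507}{2024}\cdot\frac1{1-\frac{11}{23}\rho}+\frac{73}{184}\cdot\frac1{1-\rho}.$$

Now consider a job with no diagnosis. Its first stage has a size announced on arrival, which is about $4.35$ with probability about $0.638$ and about $9.65$ otherwise. Its second stage is exponential with mean $\sqrt{35/18}$.

These two jobs have different size distributions, different SJP functions, and different optimal policies. Yet with the unrounded parameters, their optimal mean response times agree exactly at every load. We show that *every* multistage job has exactly one twin of this kind.

### 1.1 Background and Challenges

Measure time in units of the mean job size. Then the optimal mean response time satisfies

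$$\frac1\rho\log\frac1{1-\rho}\;\le\;\mathbf E[T]\;\le\;\frac1{1-\rho}.$$

The lower bound is due to Wierman, Harchol-Balter, and Osogami [5, Theorem 5.8], and processor sharing achieves the upper bound. These bounds treat each load separately. They do not say how the values at different loads constrain one another.

Finding all such constraints requires inverting the response time formula. That formula is nonlinear in the SJP function, and it involves the SJP function of every state a job visits. These functions cannot be chosen independently, and many different jobs give the same curve. We therefore look for a family of jobs that produces each curve exactly once.

### 1.2 Contributions

- We write each job's curve as a mixture of M/M/1 curves. We call the mixing measure the job's *load spectrum* (Section 3).
- We *exactly characterize* the possible spectra, and we build from each one a unique *two-stage normal form* (Section 4). In particular, the SRPT curve determines the job size distribution up to scale, by an explicit formula.
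- We compare information models (Section 5).
  - Up to limits, multistage jobs, known sizes, and known exponential classes give the measures that dominate the uniform distribution in the *increasing convex*, *convex*, and *usual stochastic* orders, respectively.
  - Some multistage curves cannot be approximated with known sizes or with single-stage jobs of unknown size.
- We give three *practical takeaways* (Section 6): sharp extrapolation bounds, a classification of heavy-traffic growth rates, and a proof that the time saved by observing stages is nondecreasing and convex in load.

### 1.3 Related Work

The forward problem of computing the curve from the job is well understood. Schrage and Miller [2] solved it for SRPT, the SOAP analysis [3] covers age-based policies, and [1] covers multistage jobs. Later work extends the Gittins policy to general Markov-process jobs and expresses its mean response time as an integral over index values [4, 8]. Our Lemma 3.1 is a change of variables in formulas of this kind. The new content is the range of the resulting map and its inverse, which to our knowledge were unknown even for SRPT.

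Aalto [9] computes the Gittins index of sequential multistage jobs and gives conditions under which simple policies are optimal. Heavy-traffic growth rates are known for SRPT [6] and Gittins [7] under conditions on the tail of the size distribution. We instead ask which rates are possible without such conditions. Reiman and Simon [11] approximate a queue's behavior at one load from its behavior at others, whereas we give best possible bounds for optimal schedulers.

We borrow the prevailing index from [1], where it descends from Weber's prevailing charge [10]. We also use standard facts about stochastic orders [12], sign changes [13], and majorization [14]. Our main theorem is similar in spirit to Krein's correspondence between Stieltjes functions and strings [15], although the proof does not use it.

## 2 System Model

Independent copies of a job arrive as a Poisson process at a single preempt-resume server. A job's total size $X$ is almost surely positive and has finite mean. Except in the repair example, we choose the time unit so that $\mathbf E[X]=1$. The arrival rate then equals the load $\rho<1$.

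### 2.1 Multistage Jobs and Normal Jobs

A *multistage job* [1] moves through a finite acyclic Markov chain of stages. Each stage has an independent size drawn from its own general distribution. The scheduler sees the job's *state*, meaning its current stage and the age of that stage. A class known on arrival is modeled by an initial stage of size zero.

**Definition 2.1.** Let $\eta\ge0$, and let $R\ge\eta$ be a positive random variable with mean 1. The *normal job* $\mathtt N(R,\eta)$ announces $R$ on arrival. It consists of a stage of size $R-\eta$ followed by an independent exponential stage of mean $\eta$.

Thus $\mathtt N(R,0)$ is a job of known size, and $\mathtt N(1,1)$ is an exponential job. If $R$ has finite support, then $\mathtt N(R,\eta)$ is itself a multistage job. Below, "job" means a multistage job or a normal job.

**Definition 2.2.** The *curve* of a job is its optimal mean response time $\tau(\rho)$ as a function of $\rho\in[0,1)$, with $\tau(0)=1$.

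### 2.2 Single-Job Profit

Suppose we serve one job, starting in state $x$, at cost 1 per unit time, and may abandon it at any moment for a penalty $r$. Let $c_x(r)$ be the least expected cost. Then $r-c_x(r)$ is the SJP function of [1]. The *index* of $x$ is the largest $r$ with $c_x(r)=r$. Serving the job of least index is optimal [4, Theorem V.1].

As an infimum of nondecreasing affine functions, $c_x$ is concave and nondecreasing. Writing $X_x$ for the remaining size, we have

$$\mathbf E[\min\{X_x,r\}]\le c_x(r)\le\min\{\mathbf E[X_x],r\}.\tag{1}$$

Let $c$ be the cost function of a new job, averaged over anything announced on arrival. Let $x(t)$ be the job's state after service $t$, and define

$$C(r)=\mathbf E\int_0^X c_{x(t)}(r)\,dt.$$

We use right derivatives for concave functions. By (1), $c'(0)=1$ and $c(\infty)=1$. Hence $c'(r)=\mathbf P(R>r)$ for a positive random variable $R$ of mean 1, called the *prevailing index*. Let

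$$w(r)=c(r)-rc'(r)=\mathbf E[R\,;\,R\le r].$$

For a normal job, consider a state with expected remaining size $y\ge\eta$. By the composition law [1, Section 4], its SJP function is $((r-\eta)^+-(y-\eta))^+=(r-y)^+$. So $c_x(r)=\min\{y,r\}$, and the prevailing index is the announced $R$. Integrating over both stages gives

$$C(r)=\mathbf E\int_0^R\min\{y,r\}\,dy+\frac{\eta^2}2\qquad\text{for }r\ge\eta.\tag{2}$$

### 2.3 Known Response Time Formulas

We use two known formulas. The first is the queueing time theorem for multistage jobs [1, Theorem 5.1]. After summing its nonnegative integrand over stages and ages, it reads

$$\tau(\rho)=1+\rho\int_0^\infty
\frac{\bigl(\frac{C(r)}{1-\rho c(r)}\bigr)'\,\bigl(\frac{c(r)}{1-\rho c(r)}\bigr)'}{\bigl(\frac{r}{1-\rho c(r)}\bigr)'}\,dr.\tag{3}$$

The second concerns normal jobs, whose index is $\max\{R-\text{age},\eta\}$. With ties broken in arrival order, the optimal policy is a SOAP policy. By [3, Theorem 5.5], a job that announces $R=y$ has mean response time

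$$\frac{\rho\,\bigl(\mathbf E[\min\{R,y\}^2]+\eta^2\bigr)}{2\,(1-\rho w(y-))\,(1-\rho w(y))}+\int_0^y\frac{ds}{1-\rho w(s)}.\tag{4}$$

This is the Schrage–Miller formula [2] with the variance of the exponential stage added to the second moment. Nothing else changes, because no arrival preempts that stage.

## 3 The Load Spectrum of a Job

### 3.1 Definition of the Load Spectrum

For a probability measure $\mu$ on $[0,1]$, let

$$\tau_\mu(\rho)=\int\frac{\mu(du)}{1-\rho u}.$$

The Taylor coefficients of $\tau_\mu$ are the moments of $\mu$, so $\tau_\mu$ determines $\mu$. By compactness, pointwise convergence of such functions is equivalent to weak convergence of their measures.

**Lemma 3.1.** *For every job, $C(r)/r$ is the tail function of a continuous random variable $Z$ on $(0,\infty)$. The job's curve is $\tau_\mu$, where $\mu$ is the law of $w(Z)$.*

*Proof.* Since $C$ is concave with $C(0)=0$, the ratio $C(r)/r$ is continuous and nonincreasing. By (1) and dominated convergence, it tends to 1 at zero and to 0 at infinity.

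Let $g=1/(1-\rho w)$. It suffices to prove

$$\tau(\rho)=1+\int_0^\infty\frac{C(r)}r\,dg(r),\tag{5}$$

because the right side equals $\mathbf E[g(Z)]$.

For a multistage job, put $k=c'g$. We have

$$\Bigl(\frac c{1-\rho c}\Bigr)'=\frac{c'}{(1-\rho c)^2},\qquad
\Bigl(\frac r{1-\rho c}\Bigr)'=\frac{1-\rho w}{(1-\rho c)^2},$$

so the integrand in (3) is $k\cdot(C/(1-\rho c))'$. Differentiating the identity $(1-\rho c)g+\rho rk=1$ gives $\rho r\,dk=-(1-\rho c)\,dg$ as measures. Since $C(0)=0$ and $k(\infty)=0$, Tonelli's theorem turns (3) into (5).

For a normal job, we average (4) over $y=R$, using

$$dg(y)=\frac{\rho y\,\mathbf P(R\in dy)}{(1-\rho w(y-))(1-\rho w(y))}.$$

The result is

$$\tau(\rho)=1+\int\Bigl(\frac{\mathbf E[\min\{R,y\}^2]+\eta^2}{2y}+\mathbf E[(R-y)^+]\Bigr)dg(y).$$

This is (5) by (2), because $dg$ is carried by $[\eta,\infty)$. ∎

We call $\mu$ the job's *load spectrum*. For example, the M/M/1 spectrum is $\delta_1$ and the M/D/1 spectrum is $\frac12(\delta_0+\delta_1)$. The lower bound in Section 1.1 is $\tau_U$, where $U$ is the uniform measure on $[0,1]$. The following quantities compare a measure with $U$.

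**Definition 3.2.** For a probability measure $\mu$ on $[0,1]$, let $\phi(u)=\mu([u,1])$ and $\varepsilon(u)=\phi(u)-(1-u)$. The *excess* of $\mu$ is

$$\Delta(u)=\int_u^1\varepsilon(v)\,dv=\int(v-u)^+\mu(dv)-\frac{(1-u)^2}2.$$

To compute these for a job, define $q(u)=\min\{r:w(r)\ge u\}$ for $0<u<1$. This is the quantile function of the size-biased law of $R$. Since $q(u)\le r$ if and only if $u\le w(r)$, we have, for measurable $f\ge0$,

$$\mathbf E[Rf(R)]=\int_0^1f(q(u))\,du,\qquad\qquad\phi(u)=\frac{C(q(u))}{q(u)}.\tag{6}$$

### 3.2 The Spectrum of a Normal Job

Normal jobs are useful because their excess factors.

**Lemma 3.3.** *For $\mathtt N(R,\eta)$, let*

$$a(u)=\int_u^1\frac{dv}{q(v)},\qquad b(u)=\eta^2+\int_0^uq(v)\,dv.$$

*Then $a(0)=1$, and on $(0,1)$,*

$$2\varepsilon=\frac bq-qa,\qquad\qquad 2\Delta=ab.\tag{7}$$

*In particular, $\Delta>0$ on $(0,1)$ and $2\Delta(0)=\eta^2$.*

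*Proof.* Taking $f(r)=1/r$ in (6) gives $a(0)=1$.

Let $\kappa(t)=t/2$ for $t\le1$ and $\kappa(t)=1-1/(2t)$ for $t\ge1$. By (2) and (6), for positive $r\ge\eta$,

$$\frac{C(r)}r=\int_0^1\kappa\Bigl(\frac{q(v)}r\Bigr)dv+\frac{\eta^2}{2r}.\tag{8}$$

Set $r=q(u)$ and split the integral at $v=u$. This gives $\phi=1-u+\frac12(b/q-qa)$, which is the first identity.

That identity says that $(ab)'=-2\varepsilon$ almost everywhere. Moreover,

$$a(u)b(u)\le(1-u)\Bigl(\frac{\eta^2}{q(u)}+u\Bigr)\to0\qquad\text{as }u\to1.$$

Integrating from $u$ to 1 gives the second identity. ∎

### 3.3 Comparison with Known Sizes

Given any job with prevailing index $R$, we mark with hats the quantities belonging to the known-size job $\mathtt N(R,0)$. The two jobs share $c$, $w$, and $q$.

**Lemma 3.4.** *For every job, $\phi\ge\hat\phi$. Consequently $\Delta\ge\hat\Delta>0$ on $(0,1)$. Moreover,*

$$\Delta(0)=\int_0^1(\phi-\hat\phi)\,du\ \ge\ \int_0^\infty c'(s)\bigl(c(s)-\mathbf E[\min\{X,s\}]\bigr)\,ds.\tag{9}$$

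*Proof.* For all $y,r\ge0$,

$$\int_0^y\min\{t,r\}\,dt+\int_0^r\min\{y,s\}\,ds=yr.$$

Apply this with $y=R$, and then, using (1), with $y=X$. We get

$$\hat C(r)=r-\int_0^rc(s)\,ds,\qquad
C(r)\ge\mathbf E\int_0^X\min\{X-t,r\}\,dt=r-\int_0^r\mathbf E[\min\{X,s\}]\,ds.$$

Hence

$$C(r)-\hat C(r)\ge\int_0^r\bigl(c(s)-\mathbf E[\min\{X,s\}]\bigr)\,ds\ge0.$$

By (6), this gives $\phi\ge\hat\phi$. Also by (6), $\int_0^1(\phi-\hat\phi)\,du=\mathbf E[C(R)-\hat C(R)]$. Since $\hat\Delta(0)=0$, Tonelli's theorem gives (9). ∎

## 4 Two-Stage Normal Form

Lemma 3.4 shows that the excess must be positive on $(0,1)$. Apart from one boundary condition, this is the only constraint.

**Definition 4.1.** A probability measure $\mu$ on $[0,1]$ is *admissible* if $\Delta>0$ on $(0,1)$ and

$$\int_0^{1/2}\frac{du}{A(u)}<\infty,\qquad\text{where }A=\sqrt{\varepsilon^2+2\Delta}-\varepsilon.\tag{10}$$

Suppose $\Delta>0$ on $(0,1)$. Since $|\varepsilon|\le1$ and $2\Delta\le1$, we have $A\ge2\Delta/3$. We also have $A\ge-2\varepsilon$ and $\varepsilon(0+)=-\mu(\{0\})$. So (10) is *automatic if $\Delta(0)>0$ or $\mu(\{0\})>0$*. It can fail otherwise: the density $3(1-2u)^2$ has $\Delta(u)=u^2(1-u)^2$ and $A(u)=O(u)$.

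**Theorem 4.2 (Normal Form).** *For a function $\tau$ on $[0,1)$, the following are equivalent.*

1. *$\tau$ is the curve of a multistage or normal job.*
2. *$\tau=\tau_\mu$ for an admissible measure $\mu$.*
3. *$\tau$ is the curve of a normal job $\mathtt N(R,\eta)$.*

*The normal job is unique. It is given by*

$$\eta^2=2\Delta(0)=2\tau'(0)-1,\qquad q(u)=A(u)\exp\int_0^u\frac{dv}{A(v)},\tag{11}$$

*where the law of $R$ is the image under $q$ of the measure $du/q(u)$ on $(0,1)$.*

To prove the theorem, we

- construct a normal job with a prescribed spectrum (Section 4.1), and
- show that every spectrum is admissible and that the construction is forced (Section 4.2).

### 4.1 Building a Job from a Spectrum

The idea is to read (7) backwards. It prescribes both the difference and the product of $b/q$ and $qa$, so it determines each of them. We must then check that the solution describes a job. That is, $q$ must be nondecreasing and the first stage must have nonnegative size.

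**Lemma 4.3.** *If $\mu$ is admissible, then (11) defines a normal job with spectrum $\mu$.*

*Proof.* Let $B=\sqrt{\varepsilon^2+2\Delta}+\varepsilon$. On $(0,1)$, both $A$ and $B$ are positive, with $AB=2\Delta$ and $B-A=2\varepsilon$. By (10), we may define

$$a(u)=\exp\Bigl(-\int_0^u\frac{dv}{A(v)}\Bigr),\qquad q=\frac Aa,\qquad b=\frac{2\Delta}a.$$

The functions $a$ and $b$ are absolutely continuous on compact subintervals of $[0,1)$. Almost everywhere,

$$a'=-\frac1q,\qquad b'=\frac{A-B}a+\frac{AB}{aA}=q.$$

We have $a(0)=1$ and $b(0)=\eta^2$. Since $b$ is positive and increasing on $(0,1)$, we also have $a=2\Delta/b\to0$ as $u\to1$. Therefore

$$a(u)=\int_u^1\frac{dv}{q(v)},\qquad b(u)=\eta^2+\int_0^uq(v)\,dv,\qquad\frac bq-qa=2\varepsilon.\tag{12}$$

*The function $q$ is nondecreasing.* For $s>0$, let

$$G(u,s)=1-u+\frac12\Bigl(\frac{b(u)}s-s\,a(u)\Bigr).$$

This is strictly decreasing in $s$, and $G(u,q(u))=\phi(u)$ by (12). It is nondecreasing in $u$, because almost everywhere

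$$\frac{\partial G}{\partial u}=\frac12\Bigl(\frac{q(u)}s+\frac s{q(u)}\Bigr)-1\ge0.$$

So for $u<v$,

$$G(v,q(u))\ge G(u,q(u))=\phi(u)\ge\phi(v)=G(v,q(v)),$$

which forces $q(u)\le q(v)$.

*The first stage has nonnegative size.* Writing $\mu_0=\mu(\{0\})$, we have

$$q(0+)=A(0+)=\sqrt{\mu_0^2+\eta^2}+\mu_0\ge\eta.$$

*The job has spectrum $\mu$.* The measure $du/q(u)$ has total mass $a(0)=1$. Its image under $q$ is therefore the law of a positive random variable $R\ge\eta$ with mean 1. The size-biased law of $R$ is the image of $du$ under $q$. Since $q$ is nondecreasing and left-continuous, it is the quantile function of that law. Comparing (12) with Lemma 3.3 shows that $\mathtt N(R,\eta)$ has spectrum $\mu$. ∎

### 4.2 Necessity and Uniqueness

*Proof of Theorem 4.2.* Lemma 4.3 shows that statement 2 implies statement 3, which trivially implies statement 1.

Next consider any normal job, with $a$ and $b$ as in Lemma 3.3. By (7), the positive numbers $b/q$ and $qa$ have difference $2\varepsilon$ and product $2\Delta$. Solving the quadratic gives $qa=A$. Hence $a'/a=-1/A$ almost everywhere, and

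$$\int_0^u\frac{dv}{A(v)}=-\log a(u)<\infty\qquad\text{for }u<1.$$

So the spectrum is admissible and (11) holds. This proves uniqueness. The second expression for $\eta^2$ holds because $\tau'(0)$ is the mean of $\mu$, which is $\Delta(0)+\frac12$.

Finally, consider any job. By Lemma 3.4, $\Delta>0$ on $(0,1)$.

- If $\Delta(0)>0$, then (10) is automatic.
- If $\Delta(0)=0$, then (9) gives $\phi=\hat\phi$ almost everywhere. So $\mu$ is the spectrum of $\mathtt N(R,0)$, which we have just shown is admissible.

Thus statement 1 implies statement 2. ∎

### 4.3 Finitely Many Stages

In general, the announced size can take infinitely many values. For finitely supported spectra, the theorem stays inside the finite model of [1].

**Corollary 4.4.** *A finitely supported probability measure on $[0,1]$ is the spectrum of a multistage job if and only if $\Delta>0$ on $(0,1)$. In that case, the number of values of $R$ in the normal form equals the number of atoms in $(0,1]$.*

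*Proof.* Necessity is Lemma 3.4.

For sufficiency, suppose $\Delta(0)=0$ and $\mu(\{0\})=0$. Then $\varepsilon(u)=u$ near zero, which makes $\Delta$ negative there, a contradiction. So (10) is automatic and the normal form exists. The right side of (8) is strictly decreasing in $r$. By (6), $q$ therefore takes exactly as many values on $(0,1)$ as $\phi$ does. ∎

We can now check the example from Section 1. In the original time units, the repair job has mean size $23/3$. Its prevailing index is $11/2$ with probability $2/3$ and $12$ otherwise. Direct integration gives $C(11/2)=655/24$ and $C(12)=73/2$. After rescaling, (6) gives

$$\phi(u)=\frac{655}{1012}\ \text{ for }0<u\le\frac{11}{23},\qquad\phi(u)=\frac{73}{184}\ \text{ for }u>\frac{11}{23}.$$

This is the curve stated there, and (11) gives the stated twin.

## 5 Perfect, Zero, and Partial Information

### 5.1 Three Job Models and Three Stochastic Orders

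By Theorem 4.2, every curve has $\tau'(0)\ge\frac12$, with equality exactly when it is an SRPT curve. The description becomes simpler if we allow limits. Recall [12] that $\mu$ dominates $U$

- in the *increasing convex order* if $\Delta\ge0$,
- in the *convex order* if $\Delta\ge0$ and $\Delta(0)=0$, and
- in the *usual stochastic order* if $\varepsilon\ge0$.

**Theorem 5.1.** *For each family below, the pointwise limits of its curves are exactly the functions $\tau_\mu$ for which $\mu$ dominates $U$ in the stated order.*

| Family of jobs | Order |
|---|---|
| multistage jobs | increasing convex |
| jobs of known size | convex |
| finitely many exponential classes, known on arrival | usual stochastic |

*Proof.* Each order defines a weakly closed set of measures. In the first two rows, necessity follows from Lemmas 3.4 and 3.3, respectively.

For sufficiency, let $\Delta\ge0$. Split the mass at each point between the neighboring multiples of $1/n$, preserving its mean. By Jensen's inequality this does not decrease $\Delta$, and it leaves $\Delta(0)$ unchanged. Then mix in $\frac12(\delta_0+\delta_1)$, whose excess is $u(1-u)/2$, with weight $1/n$.

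The resulting measures converge to $\mu$ and satisfy the condition of Corollary 4.4. If $\Delta(0)=0$, their normal forms have $\eta=0$. The third row is proved in Appendix A. ∎

### 5.2 Neither Classical Scenario Suffices

A *single-stage job* reveals nothing but its age. One might hope to imitate SRPT's curve with such a job by choosing a different size distribution. This fails except in the trivial case.

**Theorem 5.2.** *The curve of a job of known size is a pointwise limit of curves of single-stage jobs only if that size is constant. Moreover, some multistage job has a curve that is neither a limit of known-size curves nor a limit of single-stage curves.*

The reason is that a single-stage job needs service before its index can rise, and this service increases the light-traffic slope $\tau'(0)$. The next lemma quantifies the effect.

**Lemma 5.3.** *Every single-stage job satisfies $\int\hat\Delta^2\,d\hat\mu\le\frac14\Delta(0)$.*

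*Proof.* Let $\bar F(x)=\mathbf P(X>x)$. For each $s>0$,

$$c(s)=\min_{0\le x\le\infty}\bigl(\mathbf E[\min\{X,x\}]+s\bar F(x)\bigr),$$

where the minimum exists by lower semicontinuity. Let $x_s$ be a minimizer. Its affine function supports $c$ at $s$. So wherever $c$ is differentiable,

$$c'(s)=\bar F(x_s),\qquad w(s)=\int_0^{x_s}\bar F(y)\,dy.$$

Fix such an $s$ with $c'(s)>0$, so that $x_s<\infty$. The realized cost is always at least $\min\{X,s\}$, and it is larger by at least $x_s$ when $X>x_s$. Hence

$$c(s)-\mathbf E[\min\{X,s\}]\ge x_s\,c'(s).\tag{13}$$

Let $r<s$ be another point of differentiability. Every $y\ge x_r$ satisfies $r\bar F(y)\le c(r)\le1$. Therefore

$$w(s)-w(r)\le\int_0^{x_s}\bar F(y)\,\mathbf 1\{r\bar F(y)\le1\}\,dy.$$

Let $\beta(s)=\mathbf E[R^2;R\le s]$. Integrating the last inequality over $r\in(0,s)$ gives $\beta(s)\le x_s$. Together with (9) and (13), this yields

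$$\Delta(0)\ge\int_0^\infty\beta(s)\,c'(s)^2\,ds.$$

On the other hand, Lemma 3.3 gives $\hat\Delta(w(s))=\frac12c'(s)\beta(s)$. The density of $\hat Z$ is at most $\hat C(s)/s^2\le1/s$, and $\beta(s)\le s$. So

$$\int\hat\Delta^2\,d\hat\mu\le\frac14\int_0^\infty\frac{c'(s)^2\beta(s)^2}s\,ds\le\frac14\Delta(0).\qquad∎$$

*Proof of Theorem 5.2.* Let $\mu$ be the spectrum of a job of known size, and suppose that single-stage spectra $\mu_n$ converge to $\mu$. Then $\Delta_n(0)\to\Delta(0)=0$. By (9), $\phi_n-\hat\phi_n\to0$ in $L^1$, so $\hat\mu_n\to\mu$ as well.

Excess functions are 1-Lipschitz, so $\hat\Delta_n\to\Delta$ uniformly. Lemma 5.3 now gives $\int\Delta^2\,d\mu=0$. Since $\Delta>0$ on $(0,1)$ and $\mu$ has mean $\frac12$, we conclude that $\mu=\frac12(\delta_0+\delta_1)$. By uniqueness in Theorem 4.2, the size is constant.

For the second claim, let $\mu$ be the spectrum of a job with exactly two possible known sizes. It lies outside the closure of the single-stage spectra. Hence so does $(1-t)\mu+t\delta_1$ for small $t>0$. This measure is a multistage spectrum by Corollary 4.4. Its mean exceeds $\frac12$, so it is not a limit of known-size spectra. ∎

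## 6 Practical Takeaways

The proofs for this section are in Appendix A.

### 6.1 Extrapolating from One Load

Suppose we know the mean job size and the optimal mean response time at one load, and nothing else. What can happen at other loads? The answer is given by two families of curves. For $s,\theta\in[0,1]$ and $v=(1-2\theta)^+$, let

$$L_s(\rho)=\frac s{1-\rho s}+\frac1\rho\log\frac{1-\rho s}{1-\rho},\qquad
H_\theta(\rho)=\frac1\rho\log\frac1{1-\rho v}+\frac{1-v-\theta}{1-\rho v}+\frac\theta{1-\rho}.$$

**Proposition 6.1.** *Let $\tau$ be the curve of a job and let $0<\rho_0<1$. There exist $s$ and $\theta$ with $L_s(\rho_0)=\tau(\rho_0)=H_\theta(\rho_0)$. They satisfy*

$$L_s\le\tau\le H_\theta\ \text{ on }[\rho_0,1),\qquad\qquad H_\theta\le\tau\le L_s\ \text{ on }(0,\rho_0].$$

*Both bounds are pointwise limits of multistage curves that take the value $\tau(\rho_0)$ at $\rho_0$.*

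For example, the bounds of Section 1.1 place $\tau(0.9)$ between about $2.56$ and $10$. If we learn that $\tau(0.5)=1.5$, the sharp bounds become about $2.88$ and exactly $5.5$.

### 6.2 All Heavy-Traffic Growth Rates

**Proposition 6.2.** *For every job, $z\mapsto\tau(1-1/z)$ is nondecreasing, concave, and at least $\log z$ on $[1,\infty)$. Conversely, let $f$ be nondecreasing and concave on $[1,\infty)$ with $f(z)=\Omega(\log z)$. Then for some job size distribution, SRPT has*

$$\mathbf E[T]=\Theta\Bigl(f\Bigl(\frac1{1-\rho}\Bigr)\Bigr)\qquad\text{as }\rho\to1.$$

So although partial information produces new curves, it produces no new growth rates.

### 6.3 Stage Information Saves More Time at Higher Load

The examples in [1, Section 6.2] compare the optimal policy with the best policy that sees only each job's total age. In both examples the gap widens with load. For the absolute gap, this holds for every job.

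**Proposition 6.3.** *Let $\tau$ be the curve of a multistage job, and let $\tau^\circ$ be the curve of the single-stage job with the same total size distribution. Every Taylor coefficient of $\tau^\circ-\tau$ at zero is nonnegative. In particular, the gap is nondecreasing and convex in load, and if it vanishes at one positive load, it vanishes at all loads.*

## 7 Conclusion

We have determined which functions of load arise as the optimal mean response time of an M/G/1 queue with multistage or normal jobs. Each is produced by exactly one normal job, which can be recovered from the curve's spectrum by a square root and an integral.

The equivalence concerns only mean response time, and only the job type taken as a whole. We do not claim that it preserves higher moments or survives composition with other jobs. We have also not characterized the curves of single-stage jobs. Theorem 5.2 shows that their closure is strictly smaller than that of the multistage curves, and describing it exactly remains open.

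## References

[1] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Optimal scheduling and exact response time analysis for multistage jobs. arXiv:1805.06865, 2018.

[2] L. Schrage and L. Miller. The queue M/G/1 with the shortest remaining processing time discipline. *Operations Research* 14(4), 1966.

[3] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. SOAP: One clean analysis of all age-based scheduling policies. *Proc. ACM Meas. Anal. Comput. Syst.* 2(1), 2018.

[4] Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. *WiOpt*, 2021. Extended version: arXiv:2111.10703.

[5] A. Wierman, M. Harchol-Balter, and T. Osogami. Nearly insensitive bounds on SMART scheduling. *ACM SIGMETRICS*, 2005.

[6] M. Lin, A. Wierman, and B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Performance Evaluation* 68(10), 2011.

[7] Z. Scully, I. Grosof, and M. Harchol-Balter. Optimal multiserver scheduling with unknown job sizes in heavy traffic. *Performance Evaluation* 145, 2021.

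[8] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3), 2020.

[9] S. Aalto. On the Gittins index for multistage jobs. *Queueing Systems* 102, 2022.

[10] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2(4), 1992.

[11] M. Reiman and B. Simon. An interpolation approximation for queueing systems with Poisson input. *Operations Research* 36(3), 1988.

[12] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[13] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics* 13(4), 1963.

[14] A. Marshall, I. Olkin, and B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Second edition, Springer, 2011.

[15] I. S. Kac and M. G. Krein. On the spectral functions of the string. *Amer. Math. Soc. Translations* (2) 103, 1974.

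## A Deferred Proofs

*Proof of Theorem 5.1, third row.* An exponential job of mean $y$ has cost function $\min\{y,r\}$ throughout its service. So for known exponential classes, $R$ is the class mean and $C(r)=\mathbf E[R\min\{R,r\}]$. By (6),

$$\varepsilon(u)=\frac1{q(u)}\int_0^uq(v)\,dv\ge0.\tag{14}$$

This proves necessity.

Conversely, let $\mu$ dominate $U$ stochastically. Round every point up to a multiple of $1/n$, and mix in $\delta_1$ with weight $1/n$. The resulting measures converge to $\mu$. For each of them, $\varepsilon(u)=u$ on $(0,1/n]$, and $\varepsilon$ is bounded away from zero on $(1/n,1)$. Define

$$b(u)=\exp\int_{1/n}^u\frac{dv}{\varepsilon(v)},\qquad q=\frac b\varepsilon.$$

Then $b'=q$ almost everywhere and $b(0+)=0$, so the identity in (14) holds.

Within each grid cell $\varepsilon'=1$, so $q$ is constant. At grid points $\varepsilon$ can only jump down, so $q$ is nondecreasing. Rescale $q$ so that $\int_0^1du/q(u)=1$, which preserves (14). The image of $du/q(u)$ under $q$ is the required distribution of class means. ∎

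*Proof of Proposition 6.1.* The functions $L_s$ and $H_\theta$ are $\tau_{\mu^-}$ and $\tau_{\mu^+}$ for

$$\mu^-=s\delta_s+U|_{[s,1]},\qquad\mu^+=U|_{[0,v]}+(1-v-\theta)\delta_v+\theta\delta_1.$$

Their excess functions are

$$\Delta^-(u)=\tfrac12(s^2-u^2)^+,\qquad\Delta^+(u)=\bigl(\theta(1-u)-\tfrac12(1-u)^2\bigr)^+.$$

By Taylor's formula, every probability measure $\mu$ on $[0,1]$ satisfies

$$\tau_\mu(\rho)=\tau_U(\rho)+\int\Delta\,dK_\rho,\qquad\text{where }K_\rho(du)=\rho\,\delta_0(du)+\frac{2\rho^2\,du}{(1-\rho u)^3}.$$

In particular, $\tau_U(\rho_0)<\tau(\rho_0)\le1/(1-\rho_0)$. Both families run continuously from $\tau_U$ to $1/(1-\rho)$, so suitable $s$ and $\theta$ exist.

Let $D$ be either $\Delta-\Delta^-$ or $\Delta^+-\Delta$. In both cases $\int D\,dK_{\rho_0}=0$. We claim there is $u^*\in[0,1]$ with $D\le0$ to its left and $D\ge0$ to its right.

- The function $\Delta-\Delta^-$ has derivative $1-\phi\ge0$ on $(0,s)$ and is nonnegative on $[s,1]$.
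- The function $\Delta^+-\Delta$ is nonpositive on $[0,v)$. On $[v,1)$ it has the sign of $\theta-\frac1{1-u}\int_u^1\phi$, which is nondecreasing in $u$.

The density $h=dK_\rho/dK_{\rho_0}$ equals $\rho/\rho_0$ at zero and

$$\Bigl(\frac\rho{\rho_0}\Bigr)^2\Bigl(\frac{1-\rho_0u}{1-\rho u}\Bigr)^3$$

for $u>0$. It is nondecreasing if $\rho\ge\rho_0$ and nonincreasing otherwise. Hence

$$\int D\,dK_\rho=\int D\cdot\bigl(h-h(u^*)\bigr)\,dK_{\rho_0}$$

is nonnegative if $\rho\ge\rho_0$ and nonpositive otherwise. This proves the bounds.

It remains to show sharpness. If $\tau(\rho_0)=1/(1-\rho_0)$, both bounds are the M/M/1 curve. Otherwise, approximate $\mu^\pm$ by finitely supported spectra as in the proof of Theorem 5.1. There are also finitely supported spectra whose values at $\rho_0$ lie strictly on either side of $\tau(\rho_0)$, namely $\delta_1$ and a close approximation to $U$. Mixing in one of these with vanishing weight restores the value $\tau(\rho_0)$. By Corollary 4.4, the mixtures are multistage spectra. ∎

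*Proof of Proposition 6.2.* Put $z=1/(1-\rho)$. Then

$$\frac1{1-\rho u}=\frac z{z(1-u)+u}.$$

This is nondecreasing and concave in $z$. Together with $\tau\ge\tau_U\ge\log z$, this proves the first claim. The same expression lies between $\frac12M$ and $M$, where $M=\min\{z,1/(1-u)\}$.

For the converse, choose $Y\in[1,\infty]$ with $\mathbf P(Y>y)=\min\{1,f'(y)\}$ for $y>1$. Let $\sigma$ be the law of $1-1/Y$. Since $f'$ is bounded on $[2,\infty)$ and $f\to\infty$,

$$\tau_\sigma(\rho)=\Theta\bigl(\mathbf E[\min\{z,Y\}]\bigr)=\Theta(f(z)).$$

For $t\in[0,1]$, let $\pi_t=\frac t2(\delta_0+\delta_t)+U|_{[t,1]}$. Its excess is $\frac12u(t-u)^+$, and

$$\tfrac14\tau_{\delta_t}\le\tau_{\pi_t}\le\tau_{\delta_t}+\tau_U.$$

The lower bound comes from the atom at $t$ when $t\ge\frac12$, and from $\tau_{\delta_t}\le2$ otherwise.

Let $\mu$ be the mixture of the $\pi_t$ with $t$ drawn from $\frac12(\sigma+U)$. It has $\Delta>0$ on $(0,1)$, $\Delta(0)=0$, and an atom at zero. By Theorem 4.2, it is the spectrum of a job of known size. Finally,

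$$\tfrac18\tau_\sigma\le\tau_\mu\le\tfrac12\tau_\sigma+\tfrac32\tau_U,$$

so $\tau_\mu(\rho)=\Theta(f(z))$. ∎

*Proof of Proposition 6.3.* Mark the single-stage job's quantities with $\circ$. A stopping rule based on total age remains available when stages are visible, so $c\le c^\circ$. Applying the same observation conditionally on $X>t$ and integrating over $t$ gives $C\le C^\circ$.

Fix $n\ge1$, and let $W=C^\circ-r(C^\circ)'$. This function is nonnegative and nondecreasing, and $W(r)/r^2$ is the density of $Z^\circ$. By Lemma 3.1,

$$\int u^n\,d\mu=\int\frac{C(r)}r\,d(w^n)\le\int\frac{C^\circ(r)}r\,d(w^n)=\int_0^\infty w^n\,W\,\frac{dr}{r^2}.$$

By convexity of $u\mapsto u^n$, it follows that

$$\int u^n\,d\mu^\circ-\int u^n\,d\mu\ge\int_0^\infty nw^{n-1}W\cdot(w^\circ-w)\,\frac{dr}{r^2},$$

where the integral converges absolutely.

The factor $nw^{n-1}W$ is nonnegative and nondecreasing, so it is a mixture of indicators of half-lines $(s,\infty)$. For each $s>0$,

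$$\int_s^\infty(w^\circ-w)\,\frac{dr}{r^2}=\frac{c^\circ(s)-c(s)}s\ge0,$$

and the case $s=0$ follows by taking a limit. So the difference of $n$th moments is nonnegative. This difference is the $n$th Taylor coefficient of $\tau^\circ-\tau$. ∎
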